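# Structured Stochastic Linear Bandits: The Regret of Every Norm up to the Power 7/6

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the stochastic linear bandit on the Euclidean ball of $\mathbb R^p$ when the unknown parameter lies in the unit ball of an arbitrary norm. From the covering numbers and restricted eigenvalues of the norm ball we define a number $\Gamma$, and we prove that the minimax regret lies between $\Gamma^{6/7}\sqrt T$ and $\Gamma\sqrt T$, up to logarithmic factors and an additive $\sqrt T$. We also show that $\Gamma\sqrt T$ is accurate to within $p^{1/10}$ for every norm, where earlier general bounds leave a gap of $\sqrt p$.

Both exponents are optimal for these geometric quantities. Additionally, we construct a norm for which every policy using fewer than polynomially many batches is polynomially suboptimal.

## 1 Introduction

We study a learner who selects vectors $x_1,\dots,x_T$ from the Euclidean unit ball and observes the losses $\langle x_t,\theta^*\rangle+\eta_t$. The parameter $\theta^*\in\mathbb R^p$ is unknown, but it is known to be small in some norm $R(\cdot)$, such as the $L_1$, group or nuclear norm.

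Johnson, Sivakumar and Banerjee [11] asked how the regret depends on the geometry of an arbitrary norm. They state a bound $\widetilde O(\psi\,w\sqrt{pT})$, where $w$ is the Gaussian width of the norm ball and $\psi$ is a compatibility constant. They conjecture that the remaining $\sqrt p$ can also be replaced by a Gaussian width.

To determine the regret for every norm, one needs lower bounds that hold for every norm and against every adaptive policy. We obtain them by showing that the existence of a good policy forces the norm ball to have a particular shape. That shape can then be exploited by a simple algorithm.

### 1.1 Previous Works

Without structure, the regret is $\widetilde\Theta(p\sqrt T)$ [8, 21]. For an $s$-sparse parameter, [2] obtains $\widetilde O(\sqrt{spT})$, and [4] shows that adaptive measurements do not remove the factor $p$ from sparse estimation. For other structures adaptivity helps polynomially: see [6] for structured supports and [10] for low-rank matrices. In [14], a polynomial gain is obtained on a union of balls by estimating the norms of blocks. Each of these arguments is specific to one structure.

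For Gaussian denoising, local entropy determines the minimax rate over every bounded convex set [17]. The closest general theory for bandits uses the decision-estimation coefficient [9, 7]. Its upper and lower bounds differ by an entropy factor, which amounts to $\sqrt p$ in the regret already when $R$ is Euclidean. The bound of [11] can also be loose by $\sqrt p$, for example when the norm ball is nearly a segment.

### 1.2 Overview of Contributions

Our first contribution is the two-sided bound for every norm (Theorem 1). It replaces $p$ by an inverse restricted eigenvalue, optimized over designs. It replaces the squared Gaussian width by the entropy that remains after a subspace is removed. As a consequence, the entropy form of the rate conjectured in [11] is a lower bound for all norms, is attained for norms of type 2, and is unattainable for $L_1$ (Corollary 1).

Our second contribution is the optimality of the exponents (Theorem 2). The $k$-support and group norms have the same widths, entropies and restricted eigenvalues up to logarithms, yet their regrets differ by $p^{1/10}$.

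Our third contribution shows that the remaining gap is sequential in nature (Theorem 3). For some norms, no algorithm with $p^{o(1)}$ batches comes close to the optimal regret. By comparison, $O(\log\log T)$ batches suffice in the unstructured setting of [20].

## 2 Problem Setting

Let $\|\cdot\|$ be the Euclidean norm and $B$ its unit ball. Let $K=\{\theta:R(\theta)\le1\}$, and assume $K\subseteq B$. A constraint $R_0(\theta)\le b$ on parameters in $B$ corresponds to $R=\max(R_0/b,\|\cdot\|)$.

In round $t$ the learner selects $x_t\in B$ and observes $\ell_t=\langle x_t,\theta\rangle+\eta_t$, where $\theta\in K$. With $\bar x=T^{-1}\sum_tx_t$, the regret is

$$R_T=T\big(\|\theta\|+\langle\bar x,\theta\rangle\big).\tag{1}$$

For independent $N(0,1)$ noise, define

$$R_T^*(K)=\inf_{\text{policies}}\ \sup_{\theta\in K}\mathbb E R_T,\qquad \Lambda=\max\{1,\;R_T^*(K)/\sqrt T\}.$$

Policies know $K$ and $T$ and may randomize. The guarantee for Algorithm 1 also holds for conditionally 1-sub-Gaussian martingale difference noise.

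In [11] the parameter has Euclidean norm exactly one. Our upper bounds apply to that subclass, while our lower bounds concern the whole of $K$. The distinction matters because every finite symmetric subset of the sphere is the intersection of the sphere with some norm ball.

## 3 Structured Estimation

Error bounds in structured estimation compare a restricted eigenvalue with a measure of size. A bandit learner chooses its design, so we optimize the eigenvalue over designs:

$$\kappa(\rho)=\max_{\Sigma\succeq0,\ \operatorname{tr}\Sigma\le1}\ \ \min_{h\in K,\ \|h\|\ge\rho}h^\top\Sigma h .$$

Set $\kappa(\rho)=\infty$ if there is no such $h$. Otherwise $\rho^2/p\le\kappa(\rho)\le\rho^2$, and the minimax theorem gives

$$\kappa(\rho)=\min_\mu\big\|\mathbb E_{h\sim\mu}hh^\top\big\|_{\rm op},\tag{2}$$

where $\mu$ ranges over distributions on $\{h\in K:\|h\|=\rho\}$. The minimizer may be taken symmetric and finitely supported. This quantity plays the role of the decision-estimation coefficient of [9].

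Let $N(S,\rho)$ be the number of Euclidean balls of radius $\rho$ needed to cover $S$, and let $P_E$ be the orthogonal projection onto $E$. Our measure of size is

$$H(\rho,d)=\min_{\dim E\le d}\ \log N(P_{E^\perp}K,\rho).$$

The subspace is removed because $T$ observations suffice to estimate $\rho\sqrt T$ coordinates to accuracy $\rho$ without any structure.

**Definition 1** A radius $\rho\ge T^{-1/2}$ is *admissible* if

$$1+H(\rho,\rho\sqrt T)\le T\kappa(\rho).\tag{3}$$

Let $\Gamma=\sqrt T\cdot\inf\{\rho:\rho\text{ is admissible}\}$.

To compare with [11], note that an error $h\in K$ of length at least $\rho$ satisfies $R(h)\le\psi\|h\|$ with $\psi=1/\rho$. Sudakov's inequality gives $H\le C\psi^2w^2(K)$. Hence $\rho$ is admissible whenever $T\rho\ge C(1+\psi w(K))\sqrt{pT}$, which is the form of the bound in [11].

The conjectured bound corresponds to $T\rho\approx\psi^2w^2(K)\sqrt T$. With entropy in place of the squared width, it becomes $\Lambda_0\sqrt T$, where

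$$\Lambda_0=\inf\{n\ge1:\ \log N(K,n/\sqrt T)\le n\}.$$

Our estimator uses a finite family of linear tests, following the polyhedral estimates of Juditsky and Nemirovski [12]. Fix an admissible $\rho$ and assume $\kappa=\kappa(\rho)<\infty$. If instead $\kappa=\infty$, then $K\subseteq\rho B$ and every policy has regret at most $2T\rho$. Let $\Sigma$ attain $\kappa$, let $E$ attain $H=H(\rho,\rho\sqrt T)$, and write $\|v\|_\Sigma^2=v^\top\Sigma v$.

**Lemma 1** *There is a set $\mathcal V$ of at most $e^H$ vectors with $\|v\|_\Sigma=1$ such that every $h\in2K$ satisfies*

$$\|P_{E^\perp}h\|\le6\rho+3\rho\,\kappa^{-1/2}\max_{v\in\mathcal V}|v^\top\Sigma h|.$$

*An empty maximum is zero.*

**Proof:** Write $P=P_{E^\perp}$ and cover $PK$ by $e^H$ balls of radius $\rho$. For each center $z$ with $\|z\|\ge2\rho$, consider the convex set $K_z=\{h\in K:\|Ph-z\|\le\rho\}$. Its elements have length at least $\rho$, and therefore $\|h\|_\Sigma\ge\sqrt\kappa$.

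If $K_z$ is nonempty, let $h_z$ minimize $\|\cdot\|_\Sigma$ on it, and put $v_z=h_z/\|h_z\|_\Sigma$ in $\mathcal V$. First-order optimality gives $v_z^\top\Sigma h\ge\sqrt\kappa$ on $K_z$.

If $h\in2K$ and $\|Ph\|\ge6\rho$, then $3\rho h/\|Ph\|$ belongs to one of the sets $K_z$. The claim follows by rescaling. ∎

## 4 Algorithm

### 4.1 Algorithm

The algorithm estimates $\theta$ at successively finer accuracies, always with the same design. It commits once the accuracy is sufficient for the observed signal strength. Below, $L=\log(3pT)$ and $C_0$ is a large absolute constant.

**Algorithm 1** Structured Explore and Commit

1. Input: an admissible $\rho$. Set $G=C_0\rho\sqrt{LT}$ and $\rho_0=G/\sqrt T$.
2. For $r=1,\frac12,\frac14,\dots$, while $r\ge\rho_0$:
   - Obtain $\hat\theta$ from Algorithm 2 with $n=\lfloor G^2/(2r^2)\rfloor$.
   - If $\|\hat\theta\|\ge2r^2/\rho_0$, play $-\hat\theta/\|\hat\theta\|$ in all remaining rounds.
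3. If no commitment was made, play $0$. In all cases, stop after round $T$.

**Algorithm 2** Estimation

1. Write $\Sigma=\sum_i\sigma_iu_iu_i^\top$ with orthonormal $u_i$. For $n$ rounds, play $x_t=\sum_i\xi_{ti}\sqrt{\sigma_i}\,u_i$ with independent random signs $\xi_{ti}$.
2. Set $b=n^{-1}\sum_t\ell_tx_t$. Choose $\tilde\theta\in K$ minimizing $\max_{v\in\mathcal V}|\langle v,b-\Sigma\tilde\theta\rangle|$.
3. Play each vector of an orthonormal basis of $E$ for $\lfloor n/\dim E\rfloor$ rounds. Let $\hat\theta_E\in E$ have the average losses as its coordinates.
4. Return $\hat\theta=\hat\theta_E+P_{E^\perp}\tilde\theta$.

### 4.2 Regret Bounds

**Theorem 1** *There is an absolute constant $C$ such that, for every norm ball $K\subseteq B$ and every $T$,*

$$\Lambda\le C\sqrt L\,\Gamma,\qquad\qquad \Gamma\le CL^4\,\Lambda\cdot\min\{\Lambda^{1/6},\,p^{1/10}\}.\tag{4}$$

*The first bound is attained by Algorithm 1.*

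Let $T_2(R)$ be the type 2 constant of $R$. It is the least $\tau$ such that $\mathbb ER(\sum_ig_iu_i)^2\le\tau^2\sum_iR(u_i)^2$ for all finite families $(u_i)$, where the $g_i$ are independent standard Gaussians.

**Corollary 1 (The conjectured rate)** *For every norm,*

$$\Lambda_0/(CL)\ \le\ \Lambda\ \le\ C\sqrt L\;T_2(R)\,\Lambda_0 .$$

*For the $L_1$ ball, with $p$ large and $T=\lfloor cp/\log^2p\rfloor$ for a small constant $c$, we have $\Lambda\ge\sqrt T/4$ while $\Lambda_0\le C(LT)^{1/3}$.*

For the next result, let $m$ be a large integer, let $c_1$ be a small absolute constant, and set

$$k=m^2,\qquad p=m^5,\qquad T=\lfloor c_1m^7/\log^2m\rfloor .$$

Let $K_{\rm sp}$ be the convex hull of the $k$-sparse unit vectors, which is the $k$-support ball of [3]. Let $K_{\rm gr}=\{\theta:\sum_g\|\theta_g\|\le1\}$, for a partition of the coordinates into groups of size $k$.

**Theorem 2** *For $0<\rho\le1/4$ and $d\le p/4$, both bodies satisfy*

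$$\kappa(\rho)=\frac{\rho^2}p,\qquad H(\rho,d)=\widetilde\Theta\Big(\min\Big\{\frac k{\rho^2},p\Big\}\Big),\qquad w(K\cap\rho B)=\widetilde\Theta\big(\min\{\sqrt k,\rho\sqrt p\}\big),$$

*where $\widetilde\Theta$ hides logarithms of $m/\rho$. Both have $\Gamma\ge\sqrt T/4$. However,*

$$\Lambda(K_{\rm sp})\ge\sqrt T/8=\widetilde\Theta(m^{7/2}),\qquad \Lambda(K_{\rm gr})\le C\sqrt L\,m^3 .$$

Thus neither exponent in (4) can be lowered. Nor can the gap be reduced by any other bound that uses only the orders of magnitude of these quantities.

A policy uses $b$ *batches* if its rounds are divided into at most $b$ intervals, and the length and decisions of each interval depend only on the losses in earlier intervals and on internal randomness.

**Theorem 3** *For every large $m$, there are $p,T\le m^{43}$ and a norm ball $K\subseteq B$ with $R_T^*(K)\le CT/\sqrt m$, on which every policy with at most $m/(C\log m)$ batches has worst-case expected regret at least $T/4$.*

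## 5 Analysis

The main work is the second inequality in (4). First, in Section 5.2, we show that small regret forces large restricted eigenvalues. Second, in Section 5.3, we show that it forces small entropy, and that the entropy decays quadratically in the radius once a subspace is removed. Section 5.4 bounds the estimation error, and Section 5.5 proves Theorem 1. Theorems 2 and 3 are proved in Sections 5.6 and 5.7.

### 5.1 Assumptions and Notation

The letters $c,C$ denote positive absolute constants that may change between lines. We write $w(S)=\mathbb E\sup_{u\in S}\langle g,u\rangle$ for a standard Gaussian vector $g$, and $S^\circ$ for the polar of $S$. The standard facts (A1)–(A7) are stated in the appendix.

### 5.2 Restricted Eigenvalue Condition

Convexity allows the parameter to be an average of many independent hard parameters. We analyze such an average by deleting one summand at a time, as in Assouad's method.

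**Lemma 2** *There is an absolute $c_0>0$ with the following property. Let $h_1,\dots,h_s$ be i.i.d. and symmetric, with $\|h_i\|=\rho$ and*

$$\kappa:=\|\mathbb Eh_ih_i^\top\|_{\rm op}\le c_0\min\Big\{\frac{s^2}{TL^2},\ \frac{\rho^2}{sL}\Big\}.$$

*If $\theta=s^{-1}\sum_ih_i$, then every policy has $\mathbb ER_T\ge T\rho/(4\sqrt s)$.*

**Proof:** Symmetry gives $\mathbb E\|\sum_ih_i\|^2=s\rho^2$ and $\mathbb E\|\sum_ih_i\|^4\le3s^2\rho^4$. By Hölder's inequality, $\mathbb E\|\theta\|\ge\rho/\sqrt{3s}$.

Let $\mathbb P$ be the joint law of the summands and the history. Let $Q_i$ be the corresponding law when the losses are generated by $\theta-h_i/s$. Under $Q_i$, the history is independent of $h_i$, so

$$\mathrm{KL}(Q_i\|\mathbb P)=\frac1{2s^2}\,\mathbb E_{Q_i}\sum_t\langle x_t,h_i\rangle^2\le\frac{T\kappa}{2s^2}.$$

Let $A_i=\{|\langle\bar x,h_i\rangle|>\rho/(8\sqrt s)\}$. Chebyshev's inequality under $Q_i$, followed by Pinsker's inequality, gives

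$$\mathbb P(A_i)\le\frac{64s\kappa}{\rho^2}+\frac{\sqrt{T\kappa}}{2s}\le\frac1{128L}$$

when $c_0$ is small. By (A4), $\mathbb E\|\sum_ih_ih_i^\top\|_{\rm op}\le2L\rho^2$. Therefore, by Cauchy–Schwarz,

$$\mathbb E\sum_i|\langle\bar x,h_i\rangle|\mathbf 1_{A_i}\le\sqrt{\frac s{128L}}\,\sqrt{2L\rho^2}=\frac{\rho\sqrt s}8 .$$

The terms outside the events $A_i$ also sum to at most $\rho\sqrt s/8$. Hence $\mathbb E|\langle\bar x,\theta\rangle|\le\rho/(4\sqrt s)$, and (1) completes the proof. ∎

Apply the lemma to the distribution in (2). The average belongs to $K$, so for every integer $s\ge1$,

$$\rho\sqrt T>4\sqrt s\,\Lambda\quad\Longrightarrow\quad T\kappa(\rho)>c_0\min\Big\{\frac{s^2}{L^2},\ \frac{T\rho^2}{sL}\Big\}.\tag{5}$$

### 5.3 Bound on the Entropy

#### 5.3.1 Entropy at the Scale of the Regret

**Lemma 3** *Fix $\epsilon>0$ and an adaptive experiment with at most $T$ observations $\langle x_t,\theta\rangle+N(0,1)$, where $x_t\in B$. Let $\mathbb P_\theta$ be the law of its history. There is a law $Q_0$ such that $d\mathbb P_\theta/dQ_0\le e^{\epsilon\sqrt T}$ whenever $\|\theta\|\le\epsilon$.*

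**Proof:** Let $Q_0$ be the mixture of $\mathbb P_u$ over $u\sim N(0,\beta^{-1}I)$, and let $D=\sum_tx_tx_t^\top$. For a fixed history, the function

$$f(u)=\log(d\mathbb P_u/d\mathbb P_\theta)-\beta\|u\|^2/2$$

is quadratic with Hessian $-(D+\beta I)$. Gaussian integration gives

$$\frac{dQ_0}{d\mathbb P_\theta}=\det(I+D/\beta)^{-1/2}\,e^{\max f}\ge e^{-T/(2\beta)}\,e^{f(\theta)}\ge e^{-T/(2\beta)-\beta\epsilon^2/2}.$$

Take $\beta=\sqrt T/\epsilon$. ∎

**Lemma 4** *For $\epsilon=512\Lambda/\sqrt T$, the body $K$ contains an $\epsilon$-net of itself of size at most $e^{CL\Lambda}$.*

**Proof:** Let $F\subseteq K\cap\epsilon B$ be $\epsilon/2$-separated. Choose a policy whose expected regret on $K$ is at most $2\Lambda\sqrt T$. For $\theta\in F$, equation (1) gives

$$\big\|\theta+\|\theta\|\bar x\big\|^2\le2\|\theta\|R_T/T\le2\epsilon R_T/T .$$

By Markov's inequality, with probability at least $1/2$ the point $\theta$ lies within $\epsilon/8$ of the segment $[0,-\epsilon\bar x]$. At most five points of $F$ have this property. Lemma 3 and (A5) yield $\log|F|\le C\Lambda$.

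Now let $z\in K$ and $r\ge\epsilon$. Since $K$ is symmetric and convex, the map $u\mapsto\epsilon(u-z)/(2r)$ sends an $r$-separated subset of $K\cap(z+2rB)$ to a set $F$ as above. Hence $K\cap(z+2rB)$ is covered by $e^{C\Lambda}$ balls of radius $r$ centered in $K$.

Start from the ball centered at $0$ whose radius is the least $2^j\epsilon\ge1$ with $j\ge0$. Halving the radius $j\le CL$ times proves the claim. ∎

#### 5.3.2 Entropy Outside a Subspace

The next lemma is purely geometric. Its first step is a variant of the geometric lemma of Milman and Szarek [16], for which we give a short midpoint argument. Its second step is the dimension-halving argument of Milman and Pisier [15].

**Lemma 5** *Suppose that $\epsilon\ge T^{-1/2}$, $n\ge1$, and $K$ contains an $\epsilon$-net of size at most $e^n$. Then for all $\rho\ge2\epsilon$,*

$$H(\rho,4n)\le CL^6\,n\,\epsilon^2/\rho^2 .$$

**Proof:** Symmetrize the net to obtain a net $\mathcal N$ of size at most $e^{2n}$. Set $K_0=\operatorname{conv}\mathcal N+(\epsilon/\sqrt p)B$, so that $K\subseteq K_0+\epsilon B$.

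**1. Covering $K_0$ by sets of small width.** Let $\pi:K\to\mathcal N$ be a nearest-point map, and define

$$\mathcal M=\Big\{\tfrac{a+b}2-\pi\big(\tfrac{a+b}2\big):a,b\in\mathcal N\Big\}.$$

This set has at most $e^{4n}$ elements, all of length at most $\epsilon$. By (A1), $w(\mathcal M)\le\epsilon\sqrt{8n}$.

Every average of $2^j$ points of $\mathcal N$ lies in $\mathcal N+j\operatorname{conv}\mathcal M$. Indeed, if the averages of its two halves are $a+u$ and $b+u'$ with $u,u'\in(j-1)\operatorname{conv}\mathcal M$, then the full average lies in $\pi(\frac{a+b}2)+\mathcal M+\frac{u+u'}2$.

Take $J=\lceil\log_2(pT)\rceil$. By independent sampling (Maurey's argument), each point of $\operatorname{conv}\mathcal N$ is within $2^{-J/2}\le\epsilon/\sqrt p$ of an average of $2^J$ net points. Consequently

$$K_0\subseteq\mathcal N+U,\qquad U=J\operatorname{conv}\mathcal M+\tfrac{2\epsilon}{\sqrt p}B,\qquad w(U)\le W:=CL\epsilon\sqrt n.\tag{6}$$

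**2. Splitting off half of the dimensions.** Let $V$ be a subspace of dimension $q\ge2n+2$. By (A3), there is a positive definite map $M$ on $V$ such that $S=MP_VK_0$ satisfies

$$w(S)\,w(S^\circ)\le CqL .\tag{7}$$

Rescale $M$ so that its median eigenvalue is one. We can then split $V=V_+\oplus V_-$ into orthogonal invariant subspaces, with $M\succeq I$ on $V_+$, $M\preceq I$ on $V_-$, and $\dim V_-=\lfloor q/2\rfloor\ge n$.

The map $P_{V_-}MP_V$ is a contraction. By (6) and (A1), the body $S_-=P_{V_-}S$ is covered by $e^{2n}$ translates of a convex set of width at most $W$. Its polar in $V_-$ is $S^\circ\cap V_-$. The two inequalities in (A2) therefore give

$$\frac{c\sqrt q}{w(S^\circ)}\le\operatorname{vrad}(S_-)\le e^{2n/\dim V_-}\,\frac{CW}{\sqrt q}\le\frac{CW}{\sqrt q}.$$

Together with (7), this shows $w(S)\le CLW$. Since $P_{V_+}M^{-1}$ is a contraction, it follows that $w(P_{V_+}K_0)\le CLW$.

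**3. Iteration.** Start with $V=\mathbb R^p$, and repeatedly replace $V$ by $V_-$ while $\dim V\ge2n+2$. After at most $CL$ steps, we reach a subspace $E$ of dimension at most $4n$. Its orthogonal complement is the orthogonal sum of the subspaces $V_+$, so

$$w(P_{E^\perp}K_0)\le CL^2W\le CL^3\epsilon\sqrt n .$$

Apply Sudakov's inequality at radius $\rho/2$, and use $K\subseteq K_0+\epsilon B$. ∎

### 5.4 Estimation Error Bound with High Probability

**Lemma 6** *If $n\ge3LT\rho^2$, then Algorithm 2 uses at most $2n$ rounds and, with probability at least $1-T^{-2}$,*

$$\|\hat\theta-\theta\|\le6\rho+C\rho\sqrt{LT/n}.$$

**Proof:** The random decisions satisfy $\|x_t\|\le1$ and $\mathbb Ex_tx_t^\top=\Sigma$. For $v\in\mathcal V$, both $\langle v,x_t\rangle$ and $\ell_t$ are sub-Gaussian with absolute constants, conditionally on earlier rounds. Their product is therefore conditionally sub-exponential, with conditional mean $v^\top\Sigma\theta$.

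By (3), we have $H+3L\le3LT\kappa\le3LT\rho^2\le n$. Bernstein's inequality for martingales and a union bound give

$$\max_{v\in\mathcal V}|\langle v,b-\Sigma\theta\rangle|\le C\sqrt{(H+3L)/n}\le C\sqrt{LT\kappa/n},$$

except with probability $2e^{-3L}$. The same bound holds for $\tilde\theta$ by minimality. Lemma 1 applied to $\tilde\theta-\theta$ bounds the error in $E^\perp$.

Let $d=\dim E\le\rho\sqrt T$, and note that $d\le n$. Except with probability $2pe^{-3L}$, every coordinate of $\hat\theta_E$ has error at most $C\sqrt{Ld/n}$. The error in $E$ is then at most $Cd\sqrt{L/n}\le C\rho\sqrt{LT/n}$. ∎

### 5.5 Regret Analysis

**Lemma 7** *Let $G\ge1$ and $\rho_0=G/\sqrt T$. Suppose that for every $r\in[\rho_0,1]$, some procedure uses at most $G^2/r^2$ rounds and estimates each $\theta\in K$ to accuracy $r$ with probability at least $1-T^{-2}$. Then steps 2 and 3 of Algorithm 1, run with these procedures, have expected regret at most $CG\sqrt T$.*

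**Proof:** We may assume $\rho_0\le1$. Estimation failures contribute $O(1)$ to the expected regret, so suppose that all estimates are accurate.

Since $r\le r^2/\rho_0$, committing at stage $r$ implies $\|\theta\|\ge r^2/\rho_0$, and not committing implies $\|\theta\|\le3r^2/\rho_0$. Thus stage $r$ is run only if $\|\theta\|\le12r^2/\rho_0$. Its regret is at most $2\|\theta\|G^2/r^2$, and these terms sum geometrically to at most $32T\rho_0$.

After committing at stage $r$, the regret per round is

$$\frac{\|\theta\|}2\Big\|\frac{\hat\theta}{\|\hat\theta\|}-\frac\theta{\|\theta\|}\Big\|^2\le\frac{2r^2}{\|\theta\|}\le2\rho_0 .$$

If the loop finishes without a commitment, its last radius is below $2\rho_0$. Then $\|\theta\|\le12\rho_0$, which bounds the regret per round of playing $0$. ∎

**Proof of Theorem 1:** For large $C_0$, Lemma 6 supplies the procedures required by Lemma 7 with $G=C_0\rho\sqrt{LT}$. This proves the first inequality.

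For the second, let $C_2$ be a large constant and set

$$\sigma=\min\{\Lambda^{1/3},p^{1/5}\},\qquad t=C_2L^4\sqrt\sigma,\qquad \rho=t\Lambda/\sqrt T .$$

It suffices to show that $\rho$ is admissible. Apply Lemma 5 to the net of Lemma 4, with $n=CL\Lambda$. Since $\rho\sqrt T\ge4n$ and $\rho\ge2\epsilon$,

$$1+H(\rho,\rho\sqrt T)\le1+CL^7\Lambda/t^2\le2\Lambda/\sigma .\tag{8}$$

Suppose first that $\sigma=p^{1/5}$. Then $\Lambda\ge\sigma^3$, and the bound $\kappa(\rho)\ge\rho^2/p$ gives

$$T\kappa(\rho)\ge t^2\Lambda^2/p\ge2\Lambda^2/\sigma^4\ge2\Lambda/\sigma .$$

Otherwise $\sigma=\Lambda^{1/3}$. Take $s=\lceil C_2L\sigma\rceil$, so that $t>4\sqrt s$. By (5),

$$T\kappa(\rho)\ge c_0\min\{C_2^2\sigma^2,\ C_2\Lambda^2/2\}\ge2\sigma^2=2\Lambda/\sigma .$$

In both cases (8) yields (3). ∎

**Proof of Corollary 1:** Lemma 4 gives $\Lambda_0\le CL\Lambda$.

For the upper bound, put $\tau=T_2(R)$, $n=2\Lambda_0$, $\epsilon=n/\sqrt T$ and $\rho=C_3\tau\epsilon$, with $C_3\ge4$ large. Then $\log N(K,\epsilon)\le n$. We show that $\rho$ is admissible, and may assume $\kappa(\rho)<\infty$.

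Let $\mu=\sum_i\mu_i\delta_{h_i}$ attain (2), and set $Z=\sum_i\sqrt{\mu_i}\,g_ih_i$. Since $\mathbb ER(Z)^2\le\tau^2$, we have $Z\in2\tau K$ with probability at least $3/4$. This set is covered by $e^n$ balls of radius $\rho/2$. By (A6), each has probability at most $e^{-c\rho^2/\kappa(\rho)}$. Hence $c\rho^2/\kappa(\rho)\le n+1$, and

$$T\kappa(\rho)\ge cC_3^2\tau^2n/2\ge1+n .$$

Thus $\Gamma\le C\tau\Lambda_0$, and Theorem 1 applies.

For the $L_1$ ball, use Lemma 2 with $s=1$ and a uniformly random signed basis vector. The bound on $\Lambda_0$ follows from Sudakov's inequality and $w(K)\le C\sqrt L$. ∎

### 5.6 Optimality of the Exponents

**Proof of Theorem 2:**

**1. The geometric quantities.** We have $\sqrt{k/p}\,B\subseteq K_{\rm gr}\subseteq K_{\rm sp}$ and $w(K_{\rm sp})\le C\sqrt{kL}$. These facts give the widths. With Sudakov's inequality and the volumetric bound, they also give the upper bound on $H$. Both bodies contain every basis vector, so $\kappa(\rho)=\rho^2/p$.

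For the lower bound on $H$, fix $E$ with $\dim E\le p/4$, and let $j=\min\{p/k,\lfloor1/(16\rho^2)\rfloor\}$. By averaging, some $j$ groups span a subspace $V$ with $\operatorname{tr}(P_VP_E)\le jk/4$. On a subspace of $V$ of dimension at least $jk/2$, we then have $\|P_{E^\perp}v\|^2\ge\|v\|^2/2$.

Since $K_{\rm gr}\supseteq j^{-1/2}(B\cap V)$, its projection onto $E^\perp$ contains a ball of radius $2\rho$ and dimension at least $jk/2$. Hence $H(\rho,d)\ge(jk/2)\log2$. In particular, $\rho=1/4$ violates (3), because $T\kappa(1/4)=T/(16p)=o(k)$. By monotonicity, $\Gamma\ge\sqrt T/4$.

**2. The $k$-support ball is hard.** Apply Lemma 2 with $s=k$ and $h_i$ uniform on $\{\pm\sqrt k\,e_j\}$. The covariance has norm $k/p$, so the hypothesis holds for small $c_1$. The expected regret is at least $T/4$.

The parameter belongs to $K_{\rm sp}$ unless two of the chosen coordinates coincide, which has probability at most $k^2/p=1/m$. As $\mathbb E\|\theta\|^2=1$, this event contributes at most $2T/\sqrt m$ to the expected regret. Therefore $R_T^*(K_{\rm sp})\ge T/8$.

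**3. The group ball is easy.** We screen the groups by estimating their norms, an idea used in [14]. Fix $r\in[m^{-1/2},1]$ and put $\tau=r^2/12$.

For a group $g$, draw a random sign vector $\xi$ supported on $g$, and play $\xi/\sqrt k$ for $\lceil k/\tau^2\rceil$ rounds. Let $Y$ be $\sqrt k$ times the average loss. Then

$$\|\theta_g\|^2\le\mathbb EY^2\le\|\theta_g\|^2+\tau^2,\qquad \mathbb EY^4\le3(\mathbb EY^2)^2 .$$

A median of means over $CL$ repetitions estimates $\mathbb EY^2$ within a factor of two, simultaneously for all groups, except with probability $T^{-2}/2$. This takes at most $CLp/r^4\le CLm^6/r^2$ rounds.

Keep the groups whose estimate exceeds $4\tau^2$. A discarded group has norm at most $3\tau$, so the discarded groups have total squared norm at most $3\tau=r^2/4$. A kept group has norm above $\tau$, so at most $k/\tau\le12m^3$ coordinates are kept. Estimating these directly, to accuracy $r/2$ with failure probability $T^{-2}/2$, takes $CLm^6/r^2$ rounds. Lemma 7 applies with $G=C\sqrt L\,m^3$. ∎

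### 5.7 A Norm That Requires Many Batches

We place most of the signal at a hidden address, which is revealed at the end of a chain of pointers. This follows pointer chasing [18] and the cheat-sheet construction [1]. The difficulty is that a norm ball contains signed mixtures, in which chains can cancel. We prevent cancellation by hashing many copies of each chain into buckets.

**Proof of Theorem 3:** Set

$$n=m^{10},\qquad q=100m,\qquad \gamma=m^{-11},\qquad T=m^{27},\qquad W=2^l\in[m^{30},2m^{30}].$$

**1. Construction.** Draw an address $f\in\{0,1\}^l$ uniformly. Independently for each $i\le n$, draw a uniform bucket $b_i\in[q]$ and a uniform string in $\{0,1\}^m$ whose last $l$ bits are $f$. Let $c_{ij}$ be the window of $l$ bits ending at position $j$ of string $i$, with zeros before the start of the string. Using orthonormal vectors indexed by all triples and quadruples of the following forms, define

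$$u=\frac1{\sqrt n}\sum_ie_{(f,i,b_i)},\qquad v=\gamma\sum_{i,j}e_{(i,b_i,j,c_{ij})},\qquad a=\frac{u+v}2 .$$

The dimension is $p=Wnq(m+1)\le m^{43}$. We have $\|u\|=1$ and $\|v\|=m^{-11/2}$. Let $\mu$ be the law of the atom $a$.

For an integer $z\le m/l$, call a coordinate *$z$-visible* if it is a quadruple with $j\le zl$. Let $a^{(z)}$ be the restriction of $a$ to these coordinates. For $z\ge1$, the address and each window with $j>zl$ are uniform given $a^{(z-1)}$. Hence every coordinate $\iota$ that is not $z$-visible satisfies

$$\mu\big(a_\iota\ne0\mid a^{(z-1)}\big)\le1/W.\tag{9}$$

Sample $M=\lceil e^{4m^8}\rceil$ atoms independently, and let $\hat\mu$ be their empirical law. With positive probability, both of the following hold.

(i) Any two atoms have the same bucket for at most $2n/q$ indices $i$.

(ii) For all $z,\iota$ as in (9), and every set $S=\{a:g(a^{(z-1)})>0\}$ with $g$ a polynomial of degree at most two,

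$$\hat\mu(S\cap\{a_\iota\ne0\})\le\hat\mu(S)/W+\varepsilon,\qquad \varepsilon=Cmp^2/\sqrt M .$$

Indeed, (i) fails with probability at most $M^2e^{-n/(3q)}=o(1)$ by Chernoff's bound. Property (ii) involves $O(mp)$ classes of sets, each of VC dimension at most $(p+1)^2$. It follows from (9), (A7) and Markov's inequality.

Fix such a sample, and let $K$ be its symmetric convex hull. This is a norm ball in its span. Projecting decisions onto that span changes no loss, so we may work in $\mathbb R^p$.

**2. A sequential policy.** Write $\theta=\sum_a\alpha_aa$ with $\sum_a|\alpha_a|\le1$. Call $a$ *heavy* if $|\alpha_a|\ge1/m$.

Fix a heavy atom and draw $i$ uniformly. By (i), the other atoms sharing its bucket have expected total absolute weight at most $2/q$. With probability at least $4/5$, that weight is at most $1/(10m)$. In this event, for every $j$, the coordinate $(i,b_i,j,c_{ij})$ of $\theta$ has magnitude at least $0.45\gamma/m$. All other coordinates $(i,b_i,j,\cdot)$ have magnitude at most $0.05\gamma/m$.

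Each window has two possible successors. Starting from the zero window, measure both candidates $Cm^2\gamma^{-2}\log m$ times and follow the one whose average is larger in magnitude. After $m$ steps, this reveals $f$ with high probability.

Run this search in every bucket of $C\log m$ independent indices $i$. It takes $Cm^{26}\log^2m$ rounds and produces at most $Cm\log m$ addresses. With probability at least $1-1/m$, they include the address of every heavy atom.

There are $d\le Cm^{12}\log m$ triples with a listed address. Measure each $dm$ times, which takes at most $Cm^{25}\log^2m$ rounds, and estimate all other coordinates by zero. The expected squared error on the measured coordinates is at most $1/m$. When the list is correct, the unmeasured triples receive mass only from atoms that are not heavy. By (i), their squared norm is at most $1/m+2/q$. The quadruples have norm at most $m^{-11/2}$.

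Thus $\mathbb E\|\hat\theta-\theta\|\le C/\sqrt m$. Playing $-\hat\theta/\|\hat\theta\|$ costs at most $2\|\hat\theta-\theta\|$ per round, so $R_T^*(K)\le CT/\sqrt m$.

**3. Policies with few batches.** Draw $\theta=a$ from $\hat\mu$. It suffices to consider a deterministic policy with at most $m/l$ batches. Let $\mathbb P$ be the joint law of $a$ and the history. Let $Q$ be the corresponding law when the losses in batch $z$ are generated by $a^{(z)}$.

Fix $z$, and let $y$ be the history before batch $z$. Under $Q$, write $Q_a$ for its conditional law and $\bar Q$ for its marginal. The posterior density of $a$ with respect to $\hat\mu$ is $\phi=dQ_a/d\bar Q$. For fixed $y$, $\log\phi$ is a quadratic polynomial in $a^{(z-1)}$.

Under $Q$, the observations are measurements of $v/2$, and $\|v/2\|\sqrt T=m^8/2$. Let $Z=e^{m^8}$. Lemma 3 and Markov's inequality give

$$Q(\phi>Z)\le\bar Q\big(dQ_0/d\bar Q>e^{m^8/2}\big)\le e^{-m^8/2}.$$

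For a coordinate $\iota$ that is not $z$-visible, property (ii) gives

$$Q(a_\iota\ne0,\ \phi\le Z\mid y)\le\int_0^Z\hat\mu(\phi>s,\ a_\iota\ne0)\,ds\le\frac1W+\varepsilon Z .$$

Let $x\in B$ be any function of $y$. By Cauchy–Schwarz, $\langle x,a-a^{(z)}\rangle^2\le\sum_\iota x_\iota^2\,\mathbf 1\{a_\iota\ne0\}$, where the sum is over coordinates that are not $z$-visible. Therefore

$$\mathbb E_Q\langle x,a-a^{(z)}\rangle^2\le1/W+\varepsilon Z+e^{-m^8/2}\le2/W .$$

There are at most $m$ batches, each with at most $T$ decisions. Writing $z(t)$ for the batch of round $t$, we obtain

$$\mathrm{KL}(Q\|\mathbb P)=\tfrac12\,\mathbb E_Q\sum_t\langle x_t,a-a^{(z(t))}\rangle^2\le mT/W\le m^{-2}.$$

The same estimate gives $\mathbb E_Q|\langle\bar x,a\rangle|\le\|v\|+\sqrt{2m/W}$. By Pinsker's inequality, $\mathbb E_{\mathbb P}|\langle\bar x,a\rangle|\le2/m$. Since $\|a\|\ge1/2$, equation (1) shows that the expected regret is at least $T/4$. ∎

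## 6 Conclusions

Entropy and restricted eigenvalues determine the normalized minimax regret $\Lambda$ of every norm ball up to the power $7/6$, and up to a factor $p^{1/10}$, apart from logarithms. These quantities cannot determine it more precisely. For some norms, optimal regret requires polynomially many batches.

We have not obtained an exact formula for every norm, and we do not claim that $\Sigma$, $E$ and $\mathcal V$ can be computed efficiently. The main open problem is to find a sequential geometric quantity that is accurate up to logarithms. It would have to separate the two norms of Theorem 2 and account for the chains of Theorem 3.

## A Definitions and Properties

**(A1)** [23] Gaussian width is additive under Minkowski sums, unchanged by convex hulls, and not increased by linear contractions. A set of $M$ vectors of length at most $r$ has width at most $r\sqrt{2\log M}$. Sudakov's inequality states that $\log N(S,r)\le Cw^2(S)/r^2$.

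**(A2)** [5] For $S\subseteq\mathbb R^q$, let $\operatorname{vrad}(S)$ be the radius of the Euclidean ball with the same volume. If $S$ is compact and convex, then $\operatorname{vrad}(S)\le Cw(S)/\sqrt q$ (Urysohn's inequality). If $S$ is a symmetric convex body, then $\operatorname{vrad}(S)\ge c\sqrt q/w(S^\circ)$.

**(A3)** (Figiel, Tomczak-Jaegermann and Pisier; see [5, 19].) Every symmetric convex body $S\subseteq\mathbb R^q$ has an invertible linear image with $w(MS)\,w((MS)^\circ)\le Cq\log(2q)$. By polar decomposition, $M$ may be taken positive definite.

**(A4)** [22, Theorem 5.1.1] For independent $p\times p$ matrices $0\preceq X_i\preceq bI$,
$$\mathbb E\Big\|\sum_iX_i\Big\|_{\rm op}\le(e-1)\Big\|\sum_i\mathbb EX_i\Big\|_{\rm op}+b\log p.$$

**(A5)** (Fano's inequality.) Let $F$ be finite. Suppose that, for every $\theta\in F$, a data-dependent list of at most five elements contains $\theta$ with probability at least $1/2$. Then every law $Q$ satisfies $\max_{\theta\in F}\mathrm{KL}(\mathbb P_\theta\|Q)\ge\frac12\log(|F|/5)-\log2$.

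**(A6)** (Anderson's inequality and [13, Lemma 1].) Let $Z$ be a centered Gaussian vector whose covariance has trace $\rho^2$ and operator norm $\kappa$. Then $\mathbb P(\|Z-z\|\le\rho/2)\le e^{-c\rho^2/\kappa}$ for every $z$.

**(A7)** [23] For a class of sets of VC dimension at most $d$, the empirical law of $M$ independent samples satisfies $\mathbb E\sup_S|\hat\mu(S)-\mu(S)|\le C\sqrt{d/M}$.
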